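\documentclass[12pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qhat}{\widehat{Q}_{n,h}}

\begin{document}

\begin{center}
{\bf \Large A short proof of the operator norm convergence\\[2pt]
of spectral clustering on level sets}

\vspace{0.6cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Spectral clustering on level sets discards the observations at
which a density estimate is below a level $t$, and groups the others by means
of a graph Laplacian. \citet{pp} proved that the associated empirical
operator converges almost surely in operator norm, on a space of continuously
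differentiable functions. We give a short proof of this theorem under the
same assumptions. The error on the operator is bounded in terms of the error
on a single measure, and the latter is controlled by counting the
observations in finitely many cubes. The only probabilistic tool is the
strong law of large numbers for Bernoulli variables.
\end{abstract}

\section{Introduction}

Clustering methods look for groups of similar observations in an unlabeled
sample. Among them, {\it spectral clustering} reads the groups off the leading
eigenvectors of a normalized similarity matrix; see \citet{vl} for a survey.
To study large samples, one regards this matrix as a random operator on a
function space. On the space of continuous functions these operators do not
converge in norm, and \citet{vlbb} base their consistency theorem on the
weaker notion of compact convergence. Recent results with a fixed similarity
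function and little regularity may be found in \citet{dias} and \citet{divol}.

\medskip
For \citet{hartigan}, the clusters of a density $f$ are the connected
components of a level set $\{f\ge t\}$. \citet{pp} brought the two points of
view together by applying spectral clustering only to the observations at
which an estimate of $f$ is at least $t$; see also \citet{hofmeyr} for the case
of a vanishing scale parameter. Their main theorem asserts that the resulting
operator converges almost surely in {\it operator norm}, on the
$\mathcal C^1$ functions over the level set. Its proof goes through six
lemmas.\footnote{Our comparisons with that paper, and the numbers of its
statements, refer to the version arXiv:1002.2313.} Three classes of functions
are shown to be Glivenko-Cantelli, using bracketing and the
Kolmogorov-Tikhomirov entropy bound. The degree function, a ratio of degree
functions, and the operator are then estimated in turn, each of them once for
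its values and once for its gradient.

\medskip
When no observation is discarded, a simple route to norm convergence is due to
\citet{rbd}; see also \citet{zxs}. It uses concentration inequalities for
Hilbert-Schmidt operators on a Sobolev space of order larger than half the
dimension, and it yields rates. It does not give the theorem above, in which
the norm is different, the similarity function has only two derivatives
whatever the dimension, and the selection of each observation depends on the
whole sample. We know of no proof of that theorem other than the original one.

\medskip
In this note we prove it with one lemma and two identities. The lemma states
that the empirical measure of the selected points converges uniformly over the
$\mathcal C^1$ unit ball. Since $\mathcal C^1$ is an algebra, the kernel and
its derivatives can be absorbed into the test function, so that this one
statement controls the numerator of the operator, its denominator, and their
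gradients. No entropy bound, Glivenko-Cantelli theorem, extension theorem or
compactness in a function space is needed.

The ingredients are classical. The lemma is a variant of the convergence of
empirical measures in the bounded Lipschitz metric
\citep{fm,varadarajan,rao}, and we prove it from scratch by a partition
argument of the kind used in \citet{dudley}. Treating the unnormalized operator
first and dividing by the degree afterwards is also the approach of
\citet{rbd}. Our contribution is to observe that the random selection, the
change of domain and the uniformity over test functions are all handled by one
deterministic family of cubes lying strictly inside the level set.

\medskip
Section~\ref{sec:setting} recalls the setting and defines the operators. The
theorem is stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proof}. The elementary facts on level sets that we use,
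including those needed to define the operators, are proved in
Appendix~\ref{app:geometry}.

\section{Spectral clustering on a level set}
\label{sec:setting}

The framework and the notation are those of \citet{pp}.

\subsection{Setting and assumptions}

The observations $X_1,X_2,\dots$ are independent, with a common law $\mu$ on
$\R^d$ of density $f$, and $\Pn$ is the empirical measure of the first $n$ of
them. We write $\cL(s)=\{x: f(x)\ge s\}$, and we fix a level $t>0$ in the range
of $f$. The closed unit ball of $\R^d$ is $B$, and $D_x$ stands for
differentiation. The density and the similarity function $k:\R^d\to\R_+$ are
subject to the following conditions.
\begin{quote}
\textbf{Assumption 1.} The density $f$ is $\mathcal C^2$, it is bounded along
with its first two derivatives, and $D_xf$ does not vanish on $\{f=t\}$.
\end{quote}
\begin{quote}
\textbf{Assumption 2.} The function $k$ is $\mathcal C^2$ and even, its support
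is $B$, and $k_*:=\inf_{B/2}k>0$.
\end{quote}
Given a scale $h>0$, put $k_h(z)=k(z/h)$. Let $U$ be the open set $\{f>t\}$. By
Lemma~\ref{lem:geometry},
\begin{equation}
\label{eq:U}
\cL(t)\text{ is compact},\qquad \cL(t)=\overline U,\qquad
\mu\big(\cL(t)\setminus U\big)=0.
\end{equation}

\subsection{Algorithm}

From an estimate $\widehat f_n$ of $f$ built on $X_1,\dots,X_n$, form
\[
\cL_n(t)=\{x:\widehat f_n(x)\ge t\}
\quad\text{and}\quad
J(n)=\{j\le n: X_j\in\cL_n(t)\}.
\]
Dividing each row of the matrix $\big(k_h(X_j-X_i)\big)_{i,j\in J(n)}$ by its
sum gives a Markov matrix, whose leading eigenvectors serve as coordinates for
partitioning the selected points. The functional counterpart of this matrix is
\[
Q_{n,h}g(x)=\frac{\sum_{j\in J(n)}k_h(X_j-x)\,g(X_j)}
{\sum_{j\in J(n)}k_h(X_j-x)}.
\]

\subsection{Functional operators on the true level set}
\label{sub:operators}

Let $W$ be the space of continuously differentiable functions
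$g:\cL(t)\to\mathbb C$, with the norm
$\|g\|_W=\|g\|_\infty+\|D_xg\|_\infty$. The operator norm on $W$ is also
written $\|\cdot\|_W$. The constant function $\one$ has norm $1$, and the
product rule gives
\begin{equation}
\label{eq:algebra}
\|uv\|_W\le\|u\|_W\|v\|_W\qquad\text{for all }u,v\in W.
\end{equation}

Two devices turn $Q_{n,h}$ into an operator on $W$. First, take
$\varepsilon_0\in(0,t)$ such that $\{|f-t|\le\varepsilon_0\}$ contains no
critical point of $f$, and a sequence $\varepsilon_n\to0$ in
$(0,\varepsilon_0]$. Let $\varphi_n:\cL(t)\to\cL(t-\varepsilon_n)$ be
$\mathcal C^1$ diffeomorphisms such that
\begin{equation}
\label{eq:eta}
\eta_n:=\sup_{x\in\cL(t)}
\Big(\|\varphi_n(x)-x\|+\|D_x\varphi_n(x)-I_d\|\Big)\to0 .
\end{equation}
They are constructed from a gradient flow in Lemma~\ref{lem:geometry}, but any
sequence satisfying \eqref{eq:eta} is allowed.

Second, the consistency of $\widehat f_n$ is expressed through events
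$\Omega_n$ such that
\begin{equation}
\label{eq:omega}
\Omega_n\subset\big[\|\widehat f_n-f\|_\infty\le\varepsilon_n\big]
\qquad\text{and}\qquad
\one_{\Omega_n}\to1\quad\text{almost surely}.
\end{equation}
This is a standing hypothesis in \citet{pp}, where $\Omega_n$ also carries a
condition on $D_x\widehat f_n$ that we shall not use. On $\Omega_n$,
\begin{equation}
\label{eq:inclusions}
\cL(t+\varepsilon_n)\subset\cL_n(t)\subset\cL(t-\varepsilon_n),
\end{equation}
so that $\varphi_n^{-1}(X_j)$ is defined for each $j\in J(n)$. On this event,
$\Qhat$ is the conjugate
$g\mapsto\big[Q_{n,h}(g\circ\varphi_n^{-1})\big]\circ\varphi_n$ of $Q_{n,h}$,
that is,
\begin{equation}
\label{eq:Qhat}
\Qhat g(x)=
\frac{\sum_{j\in J(n)}k_h\big(X_j-\varphi_n(x)\big)\,
g\big(\varphi_n^{-1}(X_j)\big)}
{\sum_{j\in J(n)}k_h\big(X_j-\varphi_n(x)\big)},
\qquad x\in\cL(t).
\end{equation}
Outside $\Omega_n$, or if the denominator vanishes somewhere, set $\Qhat=0$.
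This convention is immaterial, since we shall see that almost surely it applies
to finitely many $n$ only.

\section{Main result}
\label{sec:main}

The limit operator acts on $W$ by
\begin{equation}
\label{eq:Q}
Q_hg(x)=\frac{\int_{\cL(t)}k_h(y-x)\,g(y)\,\mu(dy)}
{\int_{\cL(t)}k_h(y-x)\,\mu(dy)}.
\end{equation}
In \citet{pp}, the sums in \eqref{eq:Qhat} are divided by the cardinality of
$J(n)$ and the integrals in \eqref{eq:Q} by $\mu(\cL(t))$. These factors cancel,
so the following statement is their Theorem~3.1.

\begin{theo}[Operator norm convergence]
\label{theo:main}
In the setting of Section~\ref{sec:setting}, under Assumptions 1 and 2, for
every $h>0$,
\[
\lim_{n\to\infty}\big\|\Qhat-Q_h\big\|_W=0\quad\text{with probability one.}
\]
\end{theo}

The probabilistic part of the proof is Lemma~\ref{lem:measure}, which involves
neither $k$ nor $h$. The remaining part, in Paragraph~\ref{sub:proof}, is
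deterministic. As a by-product, the convergence is uniform over $h\ge h_0$ for
any $h_0>0$ (Remark~\ref{rem:uniform}). The consistency of the clustering
algorithm is deduced from Theorem~\ref{theo:main} by perturbation theory in
\citet[Corollary~3.2]{pp}, and we do not revisit that step.

\section{Proof of the convergence (Theorem~\ref{theo:main})}
\label{sec:proof}

\subsection{A preliminary lemma}

Consider the two measures on $\cL(t)$, both of mass at most $1$, given by
\[
\nu=\mu|_{\cL(t)}
\qquad\text{and}\qquad
\nu_n=\frac1n\sum_{j\in J(n)}\delta_{\varphi_n^{-1}(X_j)},
\]
with $\nu_n=0$ outside $\Omega_n$. We write $\nu(u)$ for $\int u\,d\nu$.

\begin{lem}
\label{lem:measure}
Almost surely,
$\Delta_n:=\sup\big\{|\nu_n(u)-\nu(u)|:\|u\|_W\le1\big\}\to0$.
\end{lem}

\noindent\textbf{Proof.}
Fix $\delta>0$. The open set $U$ is a countable disjoint union of half-open
dyadic cubes of diameter at most $\delta$ whose closures lie in $U$ (take the
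maximal such cubes). As $s\uparrow t$, the sets $\cL(s)$ decrease to $\cL(t)$,
which has the same $\mu$-measure as $U$ by \eqref{eq:U}. Hence we may choose
$s<t$ and finitely many of the cubes, say $C_1,\dots,C_m$ with union $C$, so that
\[
R:=\cL(s)\setminus C\quad\text{satisfies}\quad\mu(R)\le\delta .
\]
These sets are not random. Since $\overline C$ is a compact subset of $U$, it
follows from \eqref{eq:eta} and \eqref{eq:inclusions} that, for all large $n$
and on $\Omega_n$,
\[
C+\eta_nB\subset U
\qquad\text{and}\qquad
C\subset\cL_n(t)\subset C\cup R .
\]
Thus every observation in $C$ is selected, and the other selected observations
are in $R$.

Let $\|u\|_W\le1$ and let $c_i$ be the center of $C_i$. If $y\in C_i$, then $y$
and $\varphi_n^{-1}(y)$ belong to the convex set $C_i+\eta_nB\subset U$, on
which $u$ is $1$-Lipschitz. So $u(y)$ is within $\delta$ of $u(c_i)$, and
$u(\varphi_n^{-1}(y))$ is within $\delta+\eta_n$ of $u(c_i)$. Using $|u|\le1$
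for the contribution of $R$, we get
\begin{align*}
\Big|\nu(u)-\sum_{i=1}^m u(c_i)\,\mu(C_i)\Big|&\le\delta+\mu(R),\\
\Big|\nu_n(u)-\sum_{i=1}^m u(c_i)\,\Pn(C_i)\Big|&\le\delta+\eta_n+\Pn(R).
\end{align*}
Therefore
\[
\Delta_n\le2\delta+\eta_n+\mu(R)+\Pn(R)
+\sum_{i=1}^m\big|\Pn(C_i)-\mu(C_i)\big| .
\]
By \eqref{eq:omega} and the strong law of large numbers for the $m+1$ sets
$C_1,\dots,C_m,R$, we obtain $\limsup_n\Delta_n\le4\delta$ almost surely. Now let
$\delta$ run through $1,1/2,1/3,\dots$
\nopagebreak\hfill$\Box$

\begin{rem}
A function in the unit ball of $W$ need not be $1$-Lipschitz on $\cL(t)$: it
may equal $1$ on one component and $-1$ on a nearby one. This is why entropy
bounds for convex domains do not apply without an extension argument. Above,
the mean value inequality is used only on convex subsets of $U$, and all that
is required of the boundary is that it have measure zero.
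\end{rem}

\subsection{Proof of Theorem~\ref{theo:main}}
\label{sub:proof}

Fix an outcome for which $\Delta_n\to0$ and $\one_{\Omega_n}\to1$, and take $n$
large enough for $\Omega_n$ to occur. For $x,y\in\cL(t)$ and $g\in W$, set
\begin{align*}
a(x,y)&=k_h(y-x), & Ag(x)&=\nu\big(a(x,\cdot)\,g\big),\\
a_n(x,y)&=k_h\big(\varphi_n(y)-\varphi_n(x)\big), &
A_ng(x)&=\nu_n\big(a_n(x,\cdot)\,g\big),
\end{align*}
and $E_n=A_n-A$. Then \eqref{eq:Qhat} and \eqref{eq:Q} read
$\Qhat g=A_ng/A_n\one$ and $Q_hg=Ag/A\one$.

\paragraph{Convergence of $A_n$.}
Let $M$ be a common bound for $k_h$ and for the norms of its first two
derivatives on $\R^d$; in particular $\|A\|_W\le2M$. Let $\partial$ denote
either the identity or one of the $d$ partial derivatives in $x$. For all
$x\in\cL(t)$,
\begin{equation}
\label{eq:kernels}
\|\partial a(x,\cdot)\|_W\le2M
\qquad\text{and}\qquad
\|(\partial a_n-\partial a)(x,\cdot)\|_\infty\le3M\eta_n .
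\end{equation}
The first bound is immediate. For the second, note that $k_h$ and its gradient
are $M$-Lipschitz, that $\varphi_n(y)-\varphi_n(x)$ is within $2\eta_n$ of
$y-x$, and that the factor $D_x\varphi_n(x)$ from the chain rule is within
$\eta_n$ of $I_d$.

Differentiation under the integral sign gives
\[
\partial(E_ng)(x)=
\nu_n\big((\partial a_n-\partial a)(x,\cdot)\,g\big)
+(\nu_n-\nu)\big(\partial a(x,\cdot)\,g\big).
\]
If $\|g\|_W\le1$, then by \eqref{eq:kernels} and \eqref{eq:algebra} these two
terms have modulus at most $3M\eta_n$ and $2M\Delta_n$ respectively. Summing over
the $d+1$ choices of $\partial$ yields
\begin{equation}
\label{eq:En}
\|E_n\|_W\le(d+1)M\,(3\eta_n+2\Delta_n)\to0 .
\end{equation}

\paragraph{Normalization.}
Let $x\in\cL(t)=\overline U$. The ball $x+hB/2$ contains a non-empty open subset
of $U$, on which $f>t$ and $a(x,\cdot)\ge k_*$. Hence $A\one(x)>0$, and
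$\kappa:=\min_{\cL(t)}A\one$ is positive by continuity and compactness. By
\eqref{eq:En}, for all large $n$, each of the functions $v=A\one$ and
$v=A_n\one$ satisfies $v\ge\kappa/2$ and $\|v\|_W\le3M$. So the denominator in
\eqref{eq:Qhat} does not vanish, and since $D_x(1/v)=-D_xv/v^2$,
\[
\|1/v\|_W\le\gamma:=2/\kappa+12M/\kappa^2 .
\]
In particular $\|Q_h\|_W\le2M\gamma$. Finally, the relation
$Ag=(Q_hg)(A\one)$ gives
\[
\Qhat g-Q_hg=\frac{E_ng-(Q_hg)(E_n\one)}{A_n\one},
\]
and so, by \eqref{eq:algebra} and \eqref{eq:En},
\begin{equation}
\label{eq:final}
\big\|\Qhat-Q_h\big\|_W\le\gamma\,(1+2M\gamma)\,\|E_n\|_W\to0 .
\end{equation}
The theorem is proved.
\nopagebreak\hfill$\Box$

\begin{rem}
\label{rem:uniform}
The scale $h$ enters the bounds \eqref{eq:En} and \eqref{eq:final} only through
$M$ and a lower bound for $\kappa$. Both may be chosen independently of
$h\ge h_0>0$, because the derivatives of order $p$ of $k_h$ scale as $h^{-p}$,
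and because $k_h\ge(k_*/\|k\|_\infty)\,k_{h_0/2}$. Consequently
$\sup_{h\ge h_0}\|\Qhat-Q_h\|_W\to0$ almost surely.
\end{rem}

\appendix

\section{Geometry of the level sets}
\label{app:geometry}

The flow below is the one of \citet[Theorem~3.1]{milnor}, which is also used in
\citet[Lemma~A.1]{pp}. The cut-off function in the latter is meant to be
differentiable but its printed formula has jumps, so we take a smooth one. We
rely on one standard fact \citep[Chapter~V]{hartman}: a compactly supported
$\mathcal C^1$ vector field on $\R^d$ generates a group of diffeomorphisms
$\{\psi_s\}_{s\in\R}$, and the map $(s,x)\mapsto\psi_s(x)$ is $\mathcal C^1$.

\begin{lem}
\label{lem:geometry}
Under Assumption 1:\\
1. the properties \eqref{eq:U} hold, and $\{|f-t|\le\varepsilon_0\}$ contains no
critical point of $f$ for some $\varepsilon_0\in(0,t)$;\\
2. for any such $\varepsilon_0$ and any sequence $\varepsilon_n\to0$ in
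$(0,\varepsilon_0]$, there are $\mathcal C^1$ diffeomorphisms
$\varphi_n:\cL(t)\to\cL(t-\varepsilon_n)$ satisfying \eqref{eq:eta}.
\end{lem}

\noindent\textbf{Proof.}
1. Being Lipschitz and integrable, $f$ tends to $0$ at infinity, so $\cL(s)$ is
compact for all $s>0$. It follows that the positive regular values of $f$ form
an open set. This set contains $t$, which provides $\varepsilon_0$. By the
implicit function theorem, $\{f=t\}$ is a hypersurface, hence Lebesgue-null.
Each of its points is a limit of points of $U$, as one sees by moving in the
direction of the gradient.

\medskip
2. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[t-\varepsilon_0,t]$, and
with compact support in the set of positive regular values. The vector field
$\chi(f)\,D_xf/\|D_xf\|^2$, extended by $0$ at the critical points, is
$\mathcal C^1$ and compactly supported. Its flow satisfies
\[
\frac{d}{ds}f\big(\psi_s(x)\big)=\chi\big(f(\psi_s(x))\big).
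\]
So $f$ increases along trajectories at a speed between $0$ and $1$, and at speed
exactly $1$ while its value is in $[t-\varepsilon_0,t]$. For
$0<\varepsilon\le\varepsilon_0$, the first property gives
$\psi_{-\varepsilon}(\cL(t))\subset\cL(t-\varepsilon)$, and the two together give
$\psi_\varepsilon(\cL(t-\varepsilon))\subset\cL(t)$. Hence
$\varphi_n:=\psi_{-\varepsilon_n}$ maps $\cL(t)$ onto $\cL(t-\varepsilon_n)$.
Since $\psi_0$ is the identity, \eqref{eq:eta} follows from the uniform
continuity of $\psi_s(x)$ and $D_x\psi_s(x)$ on the compact set
$[-\varepsilon_0,0]\times\cL(t)$.
\nopagebreak\hfill$\Box$

\end{document}
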